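\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}
\newtheorem{algo}[teo]{Algorithm}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A bundle method with optimal oracle complexity for maximal monotone operators with $k$ varying directions of nonsmoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a bundle method that converges to a zero of any everywhere defined maximal monotone operator on $\RR^N$ having a zero, using one element of the operator at each trial point. Suppose that on each ball of radius $r$ the values of the operator lie within $\eta/r$ of a $k$-dimensional subspace, which may depend on the ball. Then the method certifies accuracy $\eta$ after $O(k\log(2+MR/(\eta\sqrt k))+k^{1/3}R^2/r^2)$ oracle calls, where $R$ bounds the distance to a solution and $M$ bounds the operator. It needs none of $k,r,\eta,M$. The bound does not depend on $N$, and it is optimal among deterministic methods up to an absolute constant. The exponent $1/3$ comes from applying the transportation formula to random sub-bundles.
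\end{abstract}

\section{Introduction and motivation}

A bundle method gathers the answers of an oracle at several points in order to make up for the lack of continuity of the problem. Such methods were designed for convex minimization. They were extended in \cite{BSSb,SS} to the inclusion
\begin{equation}\label{inc}
0\in T(x),
\end{equation}
where $T$ is maximal monotone on $\RR^N$ and the oracle returns one arbitrary element of $T(z)$ at each point $z$. No resolvent and no function value is available. The role of the $\epsilon$-subdifferential is taken by the $\epsilon$-enlargement \cite{BIS}
\[
T^\epsilon(y):=\{v:\ \langle w-v,z-y\rangle\ge-\epsilon\ \text{ for all }(z,w)\in\Gr(T)\}.
\]

Every pair $(z,w)\in\Gr(T)$ gives a halfspace $\{u:\langle w,u-z\rangle\le0\}$ containing all solutions. Burachik, Sagastiz\'abal and Svaiter \cite{BSSb} use a polyhedral approximation of $T^\epsilon$ to find such a halfspace excluding the current iterate, and then project onto it. Sagastiz\'abal and Solodov \cite{SS} relate this scheme to hybrid proximal methods. Nagesseur \cite{Nag} adds a second polyhedral approximation. His main theorem says that, if $T$ is everywhere defined and has a zero, then his iterates either end at a zero or converge to one. It gives no bound on the number of oracle calls.

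To state such bounds we use the termination criterion of Monteiro and Svaiter \cite{MS}. We call $(y,v,\epsilon)$ an \emph{$(R,\eta)$-certificate} if
\[
v\in T^\epsilon(y),\qquad R\|v\|\le\eta,\qquad 0\le\epsilon\le\eta .
\]
It implies the usual gap bound $\langle w,y-z\rangle\le2\eta$ for all $(z,w)\in\Gr(T)$ with $\|z-y\|\le R$.

Three kinds of bounds are classical. If $T$ is bounded by $M$, subgradient methods need $O(M^2R^2/\eta^2)$ calls. If $T$ is $L$-Lipschitz, extragradient methods need $O(LR^2/\eta)$ calls \cite{Nem,MS}. Cutting-plane methods are logarithmic in $1/\eta$ but pay at least a factor $N$ \cite{NY,NOR}. Methods that adapt to the dimension appear in \cite{RN} and, more recently, in \cite{Gla,All}. In high dimension, a single discontinuity of $T$ leaves only the first of the three bounds.

For convex minimization more is known. Davis and Jiang \cite{DJ} obtain local nearly linear convergence in the presence of an active manifold. Zhang and Sra \cite{ZS} prove global linear convergence of a bundle-level method for functions with $k$ unknown smooth pieces and quadratic growth. Lin and Zhang \cite{LZ} reduce the cost to $k$ times that of the smooth case. These works rely on function values, and we know of no published counterpart for (\ref{inc}).

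We measure nonsmoothness by a local Kolmogorov width. For an integer $k\ge1$, a radius $r>0$ and a set $K\subset\RR^N$, let
\begin{equation}\label{width}
\omega_k(r;K):=\sup_{y\in K}\ \min_{\dim V\le k}\ \sup\{\dist(w,V):\ w\in T(z),\ \|z-y\|\le r\},
\end{equation}
where $V$ ranges over linear subspaces. The subspace may change with $y$, and nothing is assumed about the behaviour of $T$ along it. For example, if
\begin{equation}\label{pieces}
T(x)\subset\mathrm{conv}\{F_1(x),\dots,F_k(x)\}\quad\text{with $L$-Lipschitz maps }F_i,
\end{equation}
then $V=\mathrm{span}\{F_i(y)\}$ shows that $\omega_k(r;\RR^N)\le Lr$.

Our method has the convergence property of \cite{Nag} under the same hypotheses. In addition, suppose it is started with a radius $R\ge2\dist(x^0,T^{-1}(0))$. Then, simultaneously for all $k,r,\eta$ with $r\,\omega_k(r;\RR^N)\le\eta$, it finds an $(R,\eta)$-certificate within
\begin{equation}\label{rate}
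O\Big(k\log\Big(2+\frac{MR}{\eta\sqrt k}\Big)+k^{1/3}\frac{R^2}{r^2}\Big)
\end{equation}
calls (Theorem \ref{main}). Theorem \ref{lower} gives a matching lower bound. For the discontinuous operators (\ref{pieces}), the second term becomes $k^{1/3}LR^2/\eta$, in place of the general bound $M^2R^2/\eta^2$.

The method differs from that of \cite{Nag}. Its trial points are centres of inscribed ellipsoids, as in Tarasov, Khachiyan and Erlikh \cite{TKE}, with a proximal term that removes the dimension. A regularized log-determinant is also used in \cite{LSW}, and building certificates from multipliers of the cuts goes back to \cite{NOR}.

The main new step is Lemma \ref{key}. If many of the bundle elements were nearly linearly independent, their averages would be too. By the transportation formula these averages belong to enlargements of $T$. Suitable random averages have base points much closer together than the trial points, and this contradicts the bound on (\ref{width}) in a ball that the method may never have visited.

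\section{Preliminary results}

\subsection{Notations and assumptions}

Throughout, $T$ is maximal monotone, $T(x)\ne\emptyset$ for all $x\in\RR^N$, and $\Sol:=T^{-1}(0)\neq\emptyset$. Thus $T$ is bounded on bounded sets \cite{R69}, and the minimum in (\ref{width}) is attained by compactness. We write $\BB(x,r)$ for the closed Euclidean ball, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order of symmetric matrices, and $\log_+=\max\{0,\log\}$.

\subsection{Some properties of the $\epsilon$-enlargement}

If $v^j\in T^{\epsilon_j}(y^j)$ and $(y^j,v^j,\epsilon_j)\to(y,0,0)$, then $y\in\Sol$. This follows by passing to the limit in the definition and using maximality.

Consider finitely many pairs $(z^i,w^i)\in\Gr(T)$ and put $a_{il}:=\langle w^i-w^l,z^i-z^l\rangle$. Note that $a_{il}\ge0$ and $a_{ii}=0$. For a probability vector $\nu$, set $z_\nu:=\sum\nu_iz^i$, $w_\nu:=\sum\nu_iw^i$ and
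\begin{equation}\label{epsnu}
\epsilon(\nu):=\sum_i\nu_i\langle w^i,z^i-z_\nu\rangle=\frac12\sum_{i,l}\nu_i\nu_l\,a_{il}.
\end{equation}

\begin{teo}[Transportation formula, {\cite[Theorem 2.3]{BSSa}}]\label{tf}
For every probability vector $\nu$, one has $w_\nu\in T^{\epsilon(\nu)}(z_\nu)$.
\end{teo}

The next lemma is the known Br{\o}ndsted--Rockafellar property of the enlargement; see \cite{BSSa,BS}.

\begin{lem}\label{br}
If $v\in T^\epsilon(y)$ and $s>0$, there is $(y',v')\in\Gr(T)$ with $\|y'-y\|\le s$ and $\|v'-v\|\le\epsilon/s$.
\end{lem}

\begin{proof}
If $\epsilon=0$, take $(y,v)$. Otherwise let $\lambda=s^2/\epsilon$. Minty's theorem gives $(y',v')\in\Gr(T)$ with $y'+\lambda v'=y+\lambda v$. Then $\|y'-y\|^2=-\lambda\langle v'-v,y'-y\rangle\le s^2$, and $\|v'-v\|\le s/\lambda$.
\end{proof}

Theorem \ref{tf} and Lemma \ref{br} with $s=r/2$ give the following.

\begin{coro}\label{cortf}
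For each $\bar y\in K$ and $r>0$ there is a subspace $V$ with $\dim V\le k$ such that
\[
\dist(w_\nu,V)\le\omega_k(r;K)+2\epsilon(\nu)/r\quad\text{whenever }\|z_\nu-\bar y\|\le r/2 .
\]
\end{coro}

\subsection{A lemma on random sums}

Corollary \ref{cortf} controls a random average only when its base point falls in a given ball. A symmetrization argument shows that this is enough.

\begin{lem}\label{prob}
Let $(Y_g,X_g)$, $g=1,\dots,b$, be independent pairs of random vectors taking finitely many values. Suppose that any two values of $Y_g$ are at distance at most $\delta$, and that $64b\delta^2\le r^2$. Let $\mathcal A$ be the event $\|\sum_g(Y_g-\EE Y_g)\|\le r/2$. Then
\[
\sum_g\EE\|X_g-\EE X_g\|\le11\sqrt b\ \EE\Big[1_{\mathcal A}\Big\|\sum_gX_g\Big\|\Big].
\]
\end{lem}

\begin{proof}
We may assume $\EE Y_g=0$. Take independent copies $(Y'_g,X'_g)$ and independent uniform signs $s_g$. Put $Y^+=\frac12\sum(Y_g+Y_g')$ and $Y^-=\frac12\sum s_g(Y_g-Y'_g)$, and define $X^\pm$ likewise. Let $\mathcal A^\pm$ be the event $\|Y^\pm\|\le r/4$. Both pairs $(Y^+\pm Y^-,X^+\pm X^-)$ have the law of $(\sum Y_g,\sum X_g)$, and $2\|X^-\|\le\|X^++X^-\|+\|X^+-X^-\|$. Hence
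\[
\EE\big[1_{\mathcal A^+}1_{\mathcal A^-}\|X^-\|\big]\le\EE\big[1_{\mathcal A}\|\textstyle\sum X_g\|\big].
\]

First average over the signs only. Let $Q^2=\EE_s\|X^-\|^2=\frac14\sum\|X_g-X_g'\|^2$. Expanding gives $\EE_s\|X^-\|^4\le3Q^4$, so $\EE_s\|X^-\|\ge Q/\sqrt3$ by H\"older's inequality. By Chebyshev's inequality, $\mathcal A^-$ fails with probability at most $4b\delta^2/r^2\le1/16$. The Cauchy--Schwarz inequality then gives
\[
\EE_s\big[1_{\mathcal A^-}\|X^-\|\big]\ge\frac Q{\sqrt3}-\frac Q4\ge\frac Q4\ge\frac1{8\sqrt b}\sum_g\|X_g-X'_g\|.
\]

Now fix $g$. The $g$th term of $Y^+$ has norm at most $\delta\le r/8$. The sum of the other terms is independent of $(X_g,X'_g)$ and has second moment at most $b\delta^2/4$. Its norm therefore exceeds $r/8$ with probability at most $1/4$. Thus
\[
\EE\big[1_{\mathcal A^+}\|X_g-X_g'\|\big]\ge\tfrac34\EE\|X_g-X'_g\|\ge\tfrac34\EE\|X_g-\EE X_g\|.
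\]
The three displays give the result with constant $32/3$.
\end{proof}

\section{A bundle method with regularized inscribed ellipsoids}

The method works in cycles. A cycle has a centre $x$, a radius $R$ and a budget of $n$ oracle calls. Unless a zero is found, it ends with a serious step, which moves the centre, or with a null step, which outputs an element of an enlargement.

\begin{algo}\label{alg}\ \\
\textbf{Data:} $x^0\in\RR^N$, $R_0>0$.\\
\textbf{Initialization:} $j:=0$, $n_0:=1$, $\bar R:=R_0$.
\begin{description}
\item[Step 0: New cycle.] Set $(x,R,n):=(x^j,R_j,n_j)$, $\sigma:=4R/\sqrt n$, $t:=0$, $z^0:=x$, $B_0:=I$.

\item[Step 1: Oracle.] Get $w^t\in T(z^t)$. If $w^t=0$, STOP with last iterate $z^t$. Otherwise set $t:=t+1$.

\item[Step 2: Trial point.] Let $(z^t,B_t)$ minimize
\[
\Phi(z,B):=\frac{\|z-x\|^2}{2\sigma^2}+\frac12\tr(B^2-I)-\log\det B
\]
over $z\in\RR^N$ and symmetric positive definite $B$, subject to
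\begin{equation}\label{cuts}
\sigma^{-1}\langle w^i,z-z^i\rangle+\|Bw^i\|\le0\qquad(0\le i<t).
\end{equation}
Let $\mu_i\ge0$ be Lagrange multipliers of (\ref{cuts}), and $d_t:=\tr(I-B_t^2)$.

\item[Step 3: Decision.]\ \\
(a) \emph{Serious step.} If $\|z^t-x\|^2\ge R^2+2\sigma^2d_t$: double $\bar R$ in case $R=\bar R$, and then set $(x^{j+1},R_{j+1},n_{j+1}):=(z^t,\bar R,n)$.\\
(b) Otherwise, if $t<n$, go to Step 1.\\
(c) \emph{Null step.} Otherwise put $\Lambda:=\sum\mu_i$ and $\alpha:=\mu/\Lambda$. Output $(y^j,v^j,\epsilon_j):=(z_\alpha,w_\alpha,\epsilon(\alpha))$ and set $(x^{j+1},R_{j+1},n_{j+1}):=(x,R/2,2n)$.\\
After (a) or (c), set $j:=j+1$ and go to Step 0.
\end{description}
\end{algo}

\begin{remark}
The constraints (\ref{cuts}) say that the ellipsoid $z+\sigma B\,\BB(0,1)$ lies in the polyhedron defined by the bundle. Each new cut passes through the centre of the previous ellipsoid, so this polyhedron always has interior points and Slater's condition holds. The function $\Phi$ is strictly convex with compact sublevel sets. Hence the minimizer exists and is unique, and multipliers exist. Lemma \ref{null} below shows that $\Lambda>0$ in (c).
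\end{remark}

\subsection{Convergence analysis}

We first study one cycle. Replacing $T$ by $u\mapsto T(x+\sigma u)$ divides all lengths, as well as $\epsilon$ and $\eta$, by $\sigma$, and leaves the values of $T$ unchanged. So in Lemmas \ref{kkt}--\ref{key} we assume
\begin{equation}\label{norm}
x=0,\qquad\sigma=1,\qquad R=\sqrt n/4 .
\end{equation}
Write $\Phi_t:=\Phi(z^t,B_t)$, so that $\Phi_0=0$. For a fixed $t$, abbreviate $(z,B,d):=(z^t,B_t,d_t)$, with $d_0=0$, and for $i<t$ put
\[
h_i:=\|Bw^i\|,\qquad u_i:=\frac{Bw^i}{h_i},\qquad p_i:=\mu_ih_i,\qquad H:=\sum_{i<t}\frac{\mu_i}{h_i}\,w^i(w^i)^\top .
\]

\begin{lem}\label{kkt}
One has $z=-\sum\mu_iw^i$, $B^{-2}=I+H$, $0\le d\le t$, and
\begin{gather}
B^2+\sum p_iu_iu_i^\top=I,\label{john}\\
\sum\mu_i\langle w^i,z^i-a\rangle=d+\langle z,a-z\rangle\qquad\text{for all }a\in\RR^N.\label{gap}
\end{gather}
\end{lem}

\begin{proof}
Stationarity gives $z=-\sum\mu_iw^i$ and $BH+HB=2(B^{-1}-B)$. Since $B$ is positive definite, the latter equation has the unique solution $H=B^{-2}-I$. Multiplying by $B$ on both sides gives (\ref{john}). Thus $\sum p_i=d=\tr H(I+H)^{-1}\le\operatorname{rank}H\le t$. Complementarity gives $\mu_i\langle w^i,z^i-z\rangle=p_i$, and (\ref{gap}) follows by summation.
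\end{proof}

In particular, $z$ lies in the span of the $w^i$ and $B$ is the identity on its orthogonal complement. Step 2 can therefore be carried out in dimension at most $t$.

\begin{lem}\label{growth}
For $t<t'$ in the same cycle, $\|z^{t'}-z^t\|^2\le2(\Phi_{t'}-\Phi_t)$. Moreover $\Phi_{t+1}\ge\Phi_t+1/16$.
\end{lem}

\begin{proof}
Let $(z',B')=(z^{t'},B_{t'})$ and $\Delta=\Phi_{t'}-\Phi_t$. Put $e=B^{-1}(z'-z)$ and $G=(B^{-1}B'^2B^{-1})^{1/2}$, so that $\|B'w\|=\|GBw\|$ for all $w$. Put $q_i=\langle u_i,(G-I)u_i\rangle$ and $s_i=-\langle u_i,e\rangle-q_i$.

If $p_i>0$, the $i$th constraint is active at $(z,B)$ and holds at $(z',B')$. Hence $\langle u_i,e\rangle+\|Gu_i\|\le1$, which gives $s_i\ge0$. Let $s=\sum p_is_i\ge0$. By Lemma \ref{kkt},
\[
\langle z,z'-z\rangle=-\sum p_i\langle u_i,e\rangle,\qquad \tr\big(B^2(G-I)\big)=\tr(G-I)-\sum p_iq_i .
\]
Expanding $\|z'\|^2$ and $\tr B'^2=\|B+B(G-I)\|_F^2$ therefore yields
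\begin{equation}\label{delta}
\Delta=\tfrac12\|z'-z\|^2+\tfrac12\|B(G-I)\|_F^2+s+\big[\tr(G-I)-\log\det G\big].
\end{equation}
All four terms are nonnegative, which proves the first claim.

Now let $t'=t+1$, $a=\|z'-z\|$ and $f=\|G-I\|_F$. By (\ref{john}) we have $a=\|Be\|\le\|e\|$, $\sum p_i\langle u_i,e\rangle^2\le\|e\|^2$ and $\sum p_iq_i^2\le\sum p_i\|(G-I)u_i\|^2\le f^2$. Using (\ref{john}) once more,
\[
\|e\|^2=a^2-\sum p_i\langle u_i,e\rangle(s_i+q_i)\le\|e\|\,(a+s+f).
\]
The new constraint reads $\langle u,e\rangle+\|Gu\|\le0$ with $u=Bw^t/\|Bw^t\|$, so $\|e\|\ge1-f$. Consequently
\[
1\le a+2f+s .
\]
Suppose that $\Delta\le1/16$. For $\lambda>0$ we have $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. So (\ref{delta}) forces all eigenvalues of $G$ to be below $3/2$, and then gives $\Delta\ge a^2/2+f^2/3+s$. By the Cauchy--Schwarz inequality, $a+2f+s\le\sqrt{14\Delta}+\Delta<1$. This is a contradiction.
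\end{proof}

In the next two lemmas the cycle ends with a null step. The notation refers to $t=n$, the output is $(y,v,\epsilon)$, and $P:=\log\det(I+H)$.

\begin{lem}\label{null}
One has $\|z^t\|\le\frac32\sqrt n$ for $0\le t\le n$, and
\[
n/16\le\Phi_n\le2P,\qquad\Lambda>0,\qquad\Lambda R\|v\|\le2n,\qquad\Lambda\epsilon\le2n .
\]
\end{lem}

\begin{proof}
The test in Step 3(a) failed each time, so $\|z^t\|^2\le n/16+2d_t\le33n/16$. Lemma \ref{growth} gives $\Phi_n\ge n/16$. Also $d\le P$, because $\lambda/(1+\lambda)\le\log(1+\lambda)$. Therefore
\[
\Phi_n=\tfrac12\big(\|z\|^2-d+P\big)\le n/32+P\le\Phi_n/2+P.
\]
In particular $H\ne0$, so $\Lambda>0$. Finally $\Lambda v=-z$, and (\ref{gap}) gives $\Lambda\epsilon=d+\langle z,y-z\rangle\le d+\|y\|^2/4\le2n$.
\end{proof}

We must show that $\Lambda$ is large. For this we bound $P$ from above, using
\begin{equation}\label{integral}
P=\int_1^\infty d(\tau)\,\frac{\mathrm d\tau}\tau,\qquad\text{where } d(\tau):=\tr H(\tau I+H)^{-1}.
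\end{equation}
The proof below splits $d(\tau)$ into ridge leverage scores, as in \cite{AM}, and uses a stratified form of Maurey's sampling argument.

\begin{lem}\label{key}
Let $K$ be a convex set containing $z^0,\dots,z^{n-1}$, and let $\|w^i\|\le M$ for all $i$. Suppose that $\omega:=\omega_k(r;K)$ satisfies $\Lambda\omega\le2n/r$. Then for every $\tau\ge1$:
\begin{description}
\item[(i)] $d(\tau)\le\Lambda M/\sqrt\tau$;
\item[(ii)] $d(\tau)\le k+1+\max\{1,6\sqrt n/r\}\cdot6n/(r\sqrt\tau)$;
\item[(iii)] $d(\tau)\le m(k+b)+242\sqrt b\,n/(r\sqrt\tau)$ for all integers $b,m\ge1$ such that $b^2m\ge512P/r^2$.
\end{description}
\end{lem}

\begin{proof}
Let $A=(\tau I+H)^{-1/2}$. For a vector $\beta$ with $0\le\beta_i\le\alpha_i$, put $\ell(\beta)=\Lambda\sum\beta_i\|Aw^i\|^2/h_i$. This expression is linear in $\beta$, and $\ell(\alpha)=d(\tau)$. We claim that for every subspace $V$,
\begin{equation}\label{lev}
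\ell(\beta)\le\dim V+\frac\Lambda{\sqrt\tau}\sum\beta_i\dist(w^i,V).
\end{equation}
Let $\Pi$ be the orthogonal projection onto $AV$. Then
\[
\Lambda\sum\beta_i\|\Pi Aw^i\|^2/h_i\le\tr(\Pi AHA\Pi)\le\dim V.
\]
Moreover $\|(I-\Pi)Aw^i\|$ is at most $h_i$, since $A^2\preceq B^2$. It is also at most $\dist(w^i,V)/\sqrt\tau$. Its square is bounded by the product of these two bounds, and (\ref{lev}) follows.

\medskip
(i) Take $\beta=\alpha$ and $V=\{0\}$.

\medskip
(ii) Write $\mathbf e_i$ for the probability vector concentrated at $i$. Let $\theta=\min\{1,r/(6\sqrt n)\}$ and $\nu^i=(1-\theta)\alpha+\theta\mathbf e_i$. Then $\|z_{\nu^i}-y\|\le r/2$ by Lemma \ref{null}, and $\sum\alpha_i\epsilon(\nu^i)=(1-\theta^2)\epsilon$ by (\ref{epsnu}). Take $V$ from Corollary \ref{cortf} with $\bar y=y$. Since $w_{\nu^i}=(1-\theta)v+\theta w^i$,
\[
\theta\Lambda\sum\alpha_i\dist(w^i,V+\RR v)\le\Lambda(\omega+2\epsilon/r)\le6n/r .
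\]
Now apply (\ref{lev}) to $V+\RR v$.

\medskip
(iii) \emph{Splitting the bundle.} Let $J=\lceil bm/2\rceil$. Cover $[0,1)$ by consecutive intervals of lengths $\alpha_0,\dots,\alpha_{n-1}$. Cut $[0,1)$ at the multiples of $1/J$, and also wherever the nondecreasing index $\lfloor J\Phi_i/\Phi_n\rfloor\in\{0,\dots,J-1\}$ changes. This gives at most $2J-1\le bm$ pieces. To each piece associate the vector of the lengths of its intersections with the $n$ intervals. After adding zero vectors, we can write
\[
\alpha=\sum_{g=1}^b\sum_{l=1}^m\beta^{g,l},\qquad\beta^{g,l}\ge0,\qquad\|\beta^{g,l}\|_1\le\frac2{bm}.
\]
By Lemmas \ref{growth} and \ref{null}, two indices $i,i'$ in the support of one $\beta^{g,l}$ satisfy
\begin{equation}\label{diam}
\|z^i-z^{i'}\|^2\le2\Phi_n/J\le8P/(bm).
\end{equation}

\emph{A random sub-bundle.} Independently for each $g$, do the following. Choose $l_g$ uniformly in $\{1,\dots,m\}$, and put $\beta^g=\beta^{g,l_g}$ and $\lambda_g=m\|\beta^g\|_1/2\le1/b$. Then choose an index $i_g$ with probabilities proportional to $\beta^g$, taking $i_g=0$ if $\beta^g=0$. Define the probability vector
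\[
\nu=\lambda_0\alpha+\sum_{g=1}^b\lambda_g\mathbf e_{i_g},\qquad\lambda_0=1-\sum_{g=1}^b\lambda_g\in[0,1].
\]
The vectors $\lambda_g\mathbf e_{i_g}$ are independent, and their expectations add up to $\alpha/2$. Since $a_{il}\ge0$ and $a_{ii}=0$, formula (\ref{epsnu}) gives
\begin{equation}\label{meaneps}
\EE\,\epsilon(\nu)\le\epsilon+\EE\sum_g\sum_i\lambda_g\alpha_ia_{i\,i_g}+\frac12\,\EE\sum_{g\ne g'}\lambda_g\lambda_{g'}a_{i_gi_{g'}}\le\epsilon+\epsilon+\frac\epsilon4 .
\end{equation}

\emph{Using the width.} Condition on $\mathbf l=(l_1,\dots,l_b)$, which fixes the $\lambda_g$, and write $\EE_{\mathbf l}$ for the conditional expectation. Take $V$ from Corollary \ref{cortf} with $\bar y=\EE_{\mathbf l}z_\nu\in K$. Let $Y_g=\lambda_gz^{i_g}$, and let $X_g$ be the projection of $\lambda_gw^{i_g}+\lambda_0v/b$ onto $V^\perp$. Then
\[
\sum_g(Y_g-\EE_{\mathbf l}Y_g)=z_\nu-\bar y,\qquad\Big\|\sum_gX_g\Big\|=\dist(w_\nu,V).
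\]
By (\ref{diam}), Lemma \ref{prob} applies with $\delta^2=8P/(b^3m)$. Let $V'$ be spanned by $V$ and the $b$ vectors $\EE_{\mathbf l}w^{i_g}$. We obtain
\[
\frac m2\sum_g\sum_i\beta_i^g\dist(w^i,V')\le\sum_g\EE_{\mathbf l}\|X_g-\EE_{\mathbf l}X_g\|\le11\sqrt b\Big(\omega+\frac{2\EE_{\mathbf l}\epsilon(\nu)}r\Big).
\]
Hence, by (\ref{lev}),
\[
\ell\Big(\sum_g\beta^g\Big)\le k+b+\frac{22\sqrt b\,\Lambda}{m\sqrt\tau}\Big(\omega+\frac{2\EE_{\mathbf l}\epsilon(\nu)}r\Big).
\]
Average over $\mathbf l$. The left side becomes $d(\tau)/m$. By (\ref{meaneps}) and Lemma \ref{null}, $\Lambda(\omega+2\EE\epsilon(\nu)/r)\le11n/r$. This proves (iii).
\end{proof}

We can now describe a cycle in the original coordinates. Put
\[
\mathcal N(k,r,\eta,R,M):=k\log\Big(2+\frac{MR}{\eta\sqrt k}\Big)+k^{1/3}\frac{R^2}{r^2}.
\]

\begin{prop}\label{cycle}
There is an absolute constant $C_0\ge2$ such that every cycle with input $(x,R,n)$ has the following properties, where $K=\BB(x,6R)$.
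\begin{description}
\item[(i)] All points sent to the oracle lie in $\BB(x,\sqrt{33}R)\subset K$.
\item[(ii)] A serious step to $z$ satisfies $\|z-x^*\|^2\le\|x-x^*\|^2-R^2$ for all $x^*\in\Sol$.
\item[(iii)] Suppose that $T(K)\subset\BB(0,M)$, $r\,\omega_k(r;K)\le\eta$ and $n\ge C_0\,\mathcal N(k,r,\eta,R,M)$. Then a null step outputs an $(R,\eta)$-certificate.
\end{description}
\end{prop}

\begin{proof}
The statements are invariant under the normalization (\ref{norm}), which we adopt.

(i) A queried point is the centre or has failed the test in Step 3(a). So $\|z^t\|^2\le33n/16=33R^2$.

(ii) By monotonicity, (\ref{gap}) is nonnegative at $a=x^*$. Hence
\[
\|z-x^*\|^2=\|x^*\|^2-\|z\|^2+2\langle z,z-x^*\rangle\le\|x^*\|^2-\|z\|^2+2d\le\|x^*\|^2-R^2.
\]

(iii) By Theorem \ref{tf} and Lemma \ref{null}, it suffices to prove $\Lambda\ge2n/\eta$. Suppose the contrary. Then Lemma \ref{key} applies. Put $X=512P/r^2$. Since $n\le32P$, we have $n/r\le\sqrt{2XP}$ and $\sqrt n/r\le\sqrt X/4$. Let $\tau\ge1$.

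If $\tau\ge X^2$, Lemma \ref{key}(ii) gives $d(\tau)\le k+1+13\sqrt{XP}\,\tau^{-1/4}$.

If $\tau<X^2$, take $b=\lceil k^{1/3}\tau^{1/4}\rceil$ and $m=\lceil X/b^2\rceil$. Then $b\le2k^{1/3}\tau^{1/4}\le2k^{1/3}X\tau^{-1/4}$, so
\[
m(k+b)\le k+b+\frac{Xk}{b^2}+\frac Xb\le k+4k^{1/3}X\tau^{-1/4}.
\]
The last term in Lemma \ref{key}(iii) is at most $484\sqrt{k^{1/3}XP}\,\tau^{-1/4}$.

In both cases, with $\gamma=k^{1/3}X/P=512k^{1/3}/r^2$,
\[
d(\tau)\le2k+(4\gamma+484\sqrt\gamma)\,P\,\tau^{-1/4}.
\]
From $16R^2=n\ge C_0k^{1/3}R^2/r^2$ we get $\gamma\le8192/C_0$. For large $C_0$ the factor in parentheses is at most $1/8$. Together with Lemma \ref{key}(i) and (\ref{integral}), this gives
\[
P\le\int_1^\infty\min\Big\{2k,\frac{\Lambda M}{\sqrt\tau}\Big\}\frac{\mathrm d\tau}\tau+\frac P2\le4k\Big(1+\log_+\frac{\Lambda M}{2k}\Big)+\frac P2 .
\]
Let $s=n/k$ and $\Gamma=MR/(\eta\sqrt k)$. Since $\Lambda<2n/\eta=8R\sqrt n/\eta$ and $n\le32P$, we conclude that
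\[
s\le256\big(1+\log_+(4\Gamma\sqrt s)\big).
\]
For large $C_0$ this contradicts $s\ge C_0\log(2+\Gamma)$.
\end{proof}

The preceding results combine into the main theorem.

\begin{teo}\label{main}
Run Algorithm \ref{alg} from any $x^0\in\RR^N$ and any $R_0>0$.
\begin{description}
\item[(i)] Either it stops at a solution of (\ref{inc}), or $\{x^j\}$ converges to a solution of (\ref{inc}).
\item[(ii)] Let $R_*=\max\{R_0,2\dist(x^0,\Sol)\}$ and $K=\BB(x^0,7R_*)$, and let $T(K)\subset\BB(0,M)$. Take any integer $k\ge1$ and any $r,\eta>0$ with $r\,\omega_k(r;K)\le\eta$. Within
\[
2C_0\Big(4+\log_2\frac{R_*}{R_0}\Big)\Big[k\log\Big(2+\frac{MR_*}{\eta\sqrt k}\Big)+k^{1/3}\frac{R_*^2}{r^2}\Big]
\]
oracle calls, the algorithm stops at a solution or outputs an $(R_*,\eta)$-certificate. All later outputs are also $(R_*,\eta)$-certificates.
\end{description}
\end{teo}

\begin{proof}
Let $D=\dist(x^0,\Sol)$. By Proposition \ref{cycle}(ii), $\|x^j-x^*\|$ is nonincreasing for each $x^*\in\Sol$, and
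\begin{equation}\label{sumR}
\sum_{j\ \mathrm{serious}}R_j^2\le D^2 .
\end{equation}
So $\bar R$ is doubled only when $\bar R\le D$. Hence $R_j\le\bar R\le R_*$ at all times, and there are at most $\log_2(R_*/R_0)$ doublings. Also $\|x^j-x^0\|\le2D\le R_*$, so $\BB(x^j,6R_j)\subset K$. In a run of consecutive serious steps, every step after the first doubles $\bar R$. Thus, if the algorithm does not stop, there are infinitely many null steps and $n_j\to\infty$.

(i) Suppose that the algorithm does not stop. We claim that $R_j\to0$ along some sequence of null steps. This is clear if there are finitely many serious steps. Otherwise $R_j\to0$ along the serious steps by (\ref{sumR}), and a serious step with $R_j<R_0$ directly follows a null step of radius $2R_j$. This proves the claim.

Fix $\theta>0$. Since $\omega_N=0$, Proposition \ref{cycle}(iii) applies with $k=N$, $r=R_j$ and $\eta=\theta R_j$ as soon as $n_j$ exceeds a bound independent of $j$. So $v^j\to0$ and $\epsilon_j\to0$ along the null steps. Moreover $\|y^j-x^j\|\le6R_j$. Along the sequence of the claim, every cluster point of the bounded sequence $x^j$ is therefore a solution. The distance from $x^j$ to such a point is nonincreasing, so the whole sequence converges to it.

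(ii) Let $n_*$ be the least power of two with $n_*\ge C_0\,\mathcal N(k,r,\eta,R_*,M)$. Consider a null step with $n_j\ge n_*$, and put $\theta=R_j/R_*\le1$. Then $\theta r\,\omega_k(\theta r;K)\le\theta\eta$, and $\mathcal N$ is unchanged when $r,\eta,R_*$ are all multiplied by $\theta$. By Proposition \ref{cycle}(iii) the output is an $(R_j,\theta\eta)$-certificate, hence an $(R_*,\eta)$-certificate.

Each budget $1,2,4,\dots,n_*$ is used by at most one null step and at most one serious step that does not double $\bar R$. Each doubling step up to that point costs at most $n_*$ calls. The total is at most $n_*(4+\log_2(R_*/R_0))$. A cycle interrupted by STOP is counted in place of the null step with its budget.
\end{proof}

\begin{remark}
Take $R=R_0\ge2\dist(x^0,\Sol)$, so that the bound is (\ref{rate}). One run of the algorithm then satisfies all of the following.
\begin{enumerate}
\item With $k=1$ and $r=\eta/M$, the bound is $O(1+M^2R^2/\eta^2)$. With $k=N$ and $r$ large, it is $O(N\log(2+MR/(\eta\sqrt N)))$. Both hold for every $T$.
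\item If $\omega_k(r;K)\le Lr^\varrho$ for all $r>0$, with $0<\varrho\le1$, the bound is
\[
O\Big(k\log\Big(2+\frac{MR}{\eta\sqrt k}\Big)+k^{1/3}\Big(\frac{LR^{1+\varrho}}\eta\Big)^{2/(1+\varrho)}\Big).
\]
This covers (\ref{pieces}) and its version with H\"older continuous $F_i$. It also covers maximal monotone operators of the form $T(x)=F(x)+c'(x)^\top\partial h(c(x))$, where $F$ is Lipschitz, $c:\RR^N\to\RR^{k-1}$ has a Lipschitz Jacobian, and $h$ is convex and Lipschitz. Here $\varrho=1$ and $V=\RR F(y)+\operatorname{range}c'(y)^\top$. The oracle need not reveal any of this structure.
\end{enumerate}
\end{remark}

Under an error bound, restarting the cycle gives a rate for the distance to $\Sol$. The budgets now depend on the constants of the problem.

\begin{coro}
Let $R_0>\dist(x^0,\Sol)$, $K=\BB(x^0,13R_0)$ and $T(K)\subset\BB(0,M)$. Suppose that, for some $L,\kappa>0$, one has $\omega_k(r;K)\le Lr$ for all $r>0$, and $\dist(z,\Sol)\le\kappa\|w\|$ for all $z\in K$ and $w\in T(z)$. Then for $0<\delta<R_0$ a point within $\delta$ of $\Sol$ can be found with
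\[
O\Big(\big[k\log(2+\kappa M/\delta)+k^{1/3}\kappa L\big]\log(2R_0/\delta)\Big)
\]
oracle calls.
\end{coro}

\begin{proof}
Suppose $\dist(x,\Sol)<R$. Put $\eta=R^2/(25\kappa)$ and $r=\sqrt{\eta/L}$, and run one cycle with budget $\lceil C_0\,\mathcal N(k,r,\eta,R,M)\rceil$. By Proposition \ref{cycle} it cannot end with a serious step. So it finds a zero or an $(R,\eta)$-certificate $(y,v,\epsilon)$. Lemma \ref{br} with $s=R/4$ gives
\[
\dist(y,\Sol)\le R/4+5\kappa\eta/R<R/2.
\]
Start from $(x^0,R_0)$ and repeat with $(y,R/2)$ until the radius is at most $\delta$. Each move has length at most $6R$, so all points used lie in $K$.
\end{proof}

\subsection{Optimality of the bound}

A deterministic method chooses each query, and its final output, from the previous answers. It may know $N$ and all the parameters below.

\begin{teo}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer, let $R,r,\eta>0$, and let $M\ge\max\{\eta R/r^2,\,32\eta\sqrt k/R\}$. For every deterministic method there are a dimension $N$, an everywhere defined maximal monotone operator $T$ on $\RR^N$ and an oracle for it such that
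\begin{gather*}
\dist(0,\Sol)\le R/2,\qquad T(\BB(0,7R))\subset\BB(0,M),\\
\omega_k(s;\RR^N)\le\eta s/r^2\quad\text{for all }s\ge r,
\end{gather*}
and the method does not output an $(R,\eta)$-certificate with fewer than $c\,\mathcal N(k,r,\eta,R,M)$ calls.
\end{teo}

\begin{proof}
It suffices to obtain each of the two terms of $\mathcal N$ separately.

\medskip\noindent
\textbf{The term $k^{1/3}R^2/r^2$.} Let $b=\lfloor k^{1/3}\rfloor$ and $m=\lfloor R^2/(1600br^2)\rfloor$. If $m=0$, this term is $O(k)$ and is dominated by the other one. So let $m\ge1$. By rescaling the arguments and the values of $T$, we may assume $r=\sqrt b/20$ and $\eta=b/12$. Then $\eta/r^2=100/3$ and $\rho:=b\sqrt m\le R/2$.

\emph{The operator.} The variables are $x=(x_1,\dots,x_m)$ with $x_j\in\RR^{b^2}$, and $\xi\in\RR^m$. Put
\[
\psi(x_j)=\max\{0,\max_i(1-x_{j,i})\},\qquad Z=\{\zeta\in\RR^m:\ b\ge\zeta_1\ge\dots\ge\zeta_m\ge0\},
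\]
and, with $\zeta_{m+1}=0$,
\[
\varphi(x,\xi)=\max_{\zeta\in Z}\Big\{\sum_{j=1}^m(\zeta_j-\zeta_{j+1})\psi(x_j)-\frac12\|\zeta-\xi\|^2\Big\}.
\]
This function is finite, convex in $x$ and concave in $\xi$. So $T_0=\partial_x\varphi\times\partial_\xi(-\varphi)$ is maximal monotone and everywhere defined \cite{R70}.

Write $\psi_j=\psi(x_j)$ and $\psi_0=0$. Summation by parts shows that the maximizer $\zeta$ is the projection onto $Z$ of the vector $(\xi_j+\psi_j-\psi_{j-1})_j$. Put $\pi_j=\zeta_j-\zeta_{j+1}$, so that $\pi_j\ge0$ and $\sum\pi_j\le b$. By Danskin's theorem,
\[
T_0(x,\xi)=\pi_1\partial\psi(x_1)\times\dots\times\pi_m\partial\psi(x_m)\times\{\xi-\zeta\}.
\]
The point with $x=(1,\dots,1)$ and $\xi=0$ is a zero, and its norm is $\rho$.

Since $\psi$ is $1$-Lipschitz, the vectors $\zeta$, $\pi$ and $\xi-\zeta$ are Lipschitz functions of $(x,\xi)$ with constants $3$, $6$ and $4$. At the origin $\|\xi-\zeta\|=1$. Hence on $\BB(0,7R)$ the operator is bounded by $b+1+28R\le30R\le M$.

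\emph{Its widths.} Fix a centre. At most $b-1$ blocks have $\pi_j>1$ there, and the other blocks satisfy $\sum\pi_j^2\le b$. Let $V$ be spanned by the coordinates of the former blocks and by the value of $(0,\xi-\zeta)$ at the centre. Then $\dim V\le(b-1)b^2+1\le k$. On the ball of radius $s\ge r$, all values of $T_0$ are within
\[
(\sqrt b+6s)+4s\le30s\le\eta s/r^2
\]
of $V$.

\emph{Its small values.} We claim that
\begin{equation}\label{small}
w\in T_0(x,\xi),\quad\|w\|\le\frac1{3\sqrt m}\qquad\Longrightarrow\qquad x_{j,i}\ge\frac12\ \text{ for all }j,i.
\end{equation}
Let $\psi_{j_*}=\max_j\psi_j$. Test the projection inequality for $\zeta$ against the element of $Z$ whose first $j_*$ entries are $b$ and whose other entries are $0$. This gives
\[
b\psi_{j_*}-\sum\pi_j\psi_j\le\|\xi-\zeta\|\,b\sqrt m\le b/3.
\]
If $\psi_j>0$, every element of $\partial\psi(x_j)$ is the negative of a probability vector in $\RR^{b^2}$, so it has norm at least $1/b$. Hence $\sum_{j:\psi_j>0}\pi_j\le b\sqrt m\|w\|\le b/3$. These two inequalities give $\psi_{j_*}\le1/2$, which is (\ref{small}).

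\emph{The oracle.} Order the coordinates $x_{j,i}$ lexicographically. Let $E_t$ be spanned by the first $t$ of them and by the $\xi_j$ with $j\le\lceil t/b^2\rceil$. In each block, let the oracle use the subgradient of $\psi$ given by the least maximizing index if $\psi_j>0$, and zero otherwise.

This oracle maps $E_t$ into $E_{t+1}$ for $t<mb^2$. To see this, take $(x,\xi)\in E_t$, and let $j$ be the block containing coordinate $t+1$. Then $\psi_j\ge1$, while $\psi_l=1$ and $\xi_l=0$ for $l>j$. So the vector projected onto $Z$ has nonpositive entries for $l>j$. Replacing the corresponding entries of $\zeta$ by zero keeps it in $Z$ and does not increase the distance to that vector. By uniqueness of the projection, $\zeta_l=\pi_l=0$ for $l>j$. In block $j$, the least maximizing index is among the first $t+1$ coordinates.

We now use the standard resisting rotation \cite{NY,CDHS}. Let $T(u)=UT_0(U^\top u)$, where $U$ has orthonormal columns in $\RR^N$ and $N$ is large. Up to a rotation, $T$ is the product of $T_0$ and a zero operator. So it is maximal monotone and satisfies the three required bounds. After query number $t+1$, choose the columns corresponding to the new coordinates of $E_{t+1}$ orthogonal to all queries so far and to all earlier columns. Then $U^\top$ maps this query into $E_t$, and the answer involves only columns already chosen.

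Suppose that the method outputs $(y,v,\epsilon)$ after at most $mb^2/2$ calls. Choose the remaining columns orthogonal to $y$ and to all queries. Then at least half of the $x$-coordinates of $U^\top y$ vanish. If the output were an $(R,\eta)$-certificate, Lemma \ref{br} would give $(y',v')\in\Gr(T)$ with $\|y'-y\|\le\rho/3$ and $\|v'\|\le4\eta/\rho=1/(3\sqrt m)$. But then (\ref{small}) gives $\|y'-y\|\ge\rho/\sqrt8$, a contradiction. So more than $mb^2/2\ge k^{1/3}R^2/(12800r^2)$ calls are needed.

\medskip\noindent
\textbf{The logarithmic term.} This part adapts the classical construction of \cite{NY} to certificates. Take $N=k$, so that $\omega_k=0$. Let $\Gamma=MR/(\eta\sqrt k)\ge32$ and $p=\lfloor\log_{16}(\Gamma/2)\rfloor\ge1$. For $l=1,\dots,p$ and signs $s^l\in\{\pm1\}^k$, put
\[
\delta_l=\frac{8^{1-l}R}{4\sqrt k},\qquad M_l=2^{1-l}M,\qquad a^l=a^{l-1}-\delta_ls^l,\qquad c_{l+1}=c_l-\frac{M_l\delta_l}2,
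\]
with $a^0=0$ and $c_1=0$. Define
\[
f_l(u)=c_l+M_l(\|u-a^l\|_\infty-\delta_l),\qquad f=\max_{l\le p}f_l,\qquad T=\partial f.
\]
Then $T$ is bounded by $M$. For $l<p$ we have
\[
f_l(a^p)\le c_l-\tfrac67M_l\delta_l\le c_l-(\tfrac12+\tfrac1{15})M_l\delta_l\le f_p(a^p).
\]
Hence $f(u)-f(a^p)\ge M_p\|u-a^p\|_\infty$ for all $u$. So $a^p\in\Sol$, and $\|a^p\|\le2R/7$.

Put $\hat f_l=(c_l+f_l)/2$. The triangle inequality gives $f_{l+1}\le\hat f_l$ and $\hat f_{l+1}\le\hat f_l$. If $\|u-a^l\|_\infty\ge\delta_l$, then $\hat f_l(u)\le f_l(u)$, and therefore $f(u)=\max_{l'\le l}f_{l'}(u)$.

Divide the calls into $p$ rounds of $k$ calls. At a query $u$ in round $l$, pick $i$ maximizing $|u_i-a_i^{l-1}|$ among the coordinates for which $s^l_i$ is not yet fixed. Let $s_i^l$ be the sign of $u_i-a^{l-1}_i$, taking $+1$ if this is zero. Whatever the later signs are, $\|u-a^l\|_\infty$ is at least $\delta_l$ and is attained at a fixed coordinate. So the oracle can return a subgradient of $f$ at $u$ that is valid for all later choices.

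Suppose that the method outputs an $(R,\eta)$-certificate $(y,v,\epsilon)$ after fewer than $kp$ calls. Fix the remaining signs by treating $y$ as each remaining query. Then $\Delta:=\|y-a^p\|_\infty\ge\delta_p$. For $u=(y+a^p)/2$ and $w\in T(u)$,
\[
\frac{M_p\Delta}2\le\langle w,u-a^p\rangle=\langle w,y-u\rangle\le\epsilon+\langle v,y-u\rangle\le\eta+\frac{\eta\sqrt k\,\Delta}{2R}.
\]
Multiplying by $2\delta_p/\Delta$ gives $M_p\delta_p\le3\eta$. But $M_p\delta_p=4\Gamma\eta/16^p\ge8\eta$. So at least $kp$ calls are needed, and $p$ is at least a constant multiple of $\log(2+\Gamma)$.
\end{proof}

\section{Concluding Remarks}

Theorem \ref{main} keeps the hypotheses and the conclusion of the convergence theorem of \cite{Nag}, for a different method, and adds a bound on the oracle calls. By Theorem \ref{lower}, when $R_0\ge2\dist(x^0,\Sol)$ no deterministic method has a better dimension-free guarantee under the condition $r\,\omega_k(r;K)\le\eta$, in the stated range of $M$. The hard operators are Lipschitz modulo $k$ directions only at scales $s\ge r$. We do not know whether the factor $k^{1/3}$ is necessary for the smaller class (\ref{pieces}).

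One motivation of \cite{Nag} was to meet the error criterion of the hybrid extragradient method of Solodov and Svaiter \cite{SolSv} with a bundle method. Our serious steps meet it. Form $\Lambda$ and $(y,v,\epsilon)$ from the multipliers of a serious step as in Step 3(c), and let $c=\sigma\Lambda$. By Lemma \ref{kkt}, the new iterate is $z=x-cv$. By (\ref{gap}) and Proposition \ref{cycle}(i),
\[
\|cv+y-x\|^2+2c\epsilon=\|y-x\|^2-\|z-x\|^2+2\sigma^2d\le\|y-x\|^2-R^2\le\tfrac{32}{33}\|y-x\|^2 .
\]
We do not show that $c$ stays away from zero, and our convergence proof does not need this.

Finally, we count only oracle calls and assume that Step 2 is solved exactly. This step is a convex log-determinant program, which costs more than the quadratic programs of \cite{BSSb,Nag}, and our constant $C_0$ is large. It remains to find out whether (\ref{rate}) can be reached with cheaper subproblems.

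\end{document}
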